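# MINIMAX-OPTIMAL LEARNING OF THE WORST-CASE TRANSITION KERNEL IN χ²-ROBUST REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distributionally robust Markov decision process is a game between an agent and an adversary. For χ² uncertainty sets, the sample complexity of learning the agent's policy is known. We determine the sample complexity of learning the adversary's strategy: a kernel that belongs to the true, unknown uncertainty set and under which no policy exceeds the optimal robust value by more than $\varepsilon$. Consider $S$ states, $A$ actions, effective horizon $H$ and uncertainty level $\rho$. If the kernel is specified as a reweighting of the nominal simulator, the minimax number of samples under $\mathcal{SA}$-rectangularity is $\widetilde\Theta(SA\rho H^4/\varepsilon^2)$. The ordinary reinforcement learning term $SAH^3/\varepsilon^2$ is absent, so the adversary is strictly easier to learn than the agent when $\rho\ll1/H$. In that regime, every near-optimal policy of the learned simulator is also near-optimal for the robust problem. Under $\mathcal S$-rectangularity the ordinary term returns, already with two actions. If the kernel must be given as a table of probabilities, the term linear in $\rho$ grows by a factor of $S$, and a further term diverges as $\rho\to0$. In all four settings our upper and lower bounds match up to logarithmic factors.

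## 1 INTRODUCTION

Distributionally robust reinforcement learning (DR-RL) protects a policy against errors in its training model. An adversary chooses the transition kernel from an uncertainty set around the nominal kernel, and the agent maximizes the resulting worst-case return (Iyengar, 2005; Wiesemann et al., 2013). Under $\mathcal{SA}$-rectangularity, each state–action pair has its own divergence budget $\rho$. Under $\mathcal S$-rectangularity, the $A$ actions at a state share a budget $A\rho$.

For χ² sets and a generative model, the agent's side of this game is well understood. Let $H=1/(1-\gamma)$, and let $\beta=\rho$ or $\beta=A\rho$ for the two structures. Building on Shi et al. (2023), Anonymous (2026) show that the number of samples per state–action pair needed for an $\varepsilon$-optimal policy is

$$\widetilde\Theta\left(\frac{H^3}{\varepsilon^2}+\frac{\beta H^4}{\varepsilon^2}\right).\tag{1}$$

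Their analysis centers on the worst-case kernel and its density ratio with respect to the nominal kernel. These objects are also useful outputs. A worst-case kernel is a stress test that applies to all policies at once, and it is the environment that adversarial training tries to construct (Pinto et al., 2017; Wang et al., 2023a).

Learning it differs from learning a policy in one basic way. The agent knows which policies are allowed, whereas the adversary's feasible set is centered at an unknown kernel. The empirical worst-case kernel typically sits on the boundary of the empirical uncertainty set and can lie outside the true one. A failure under that kernel need not be a failure under any admissible model. This leads to the following questions.

> *How many nominal samples are needed to learn a feasible, nearly worst-case kernel? Does the adversary need more data than the agent, or less?*

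The answer depends on the form of the output. A *reweighting* is a set of weights by which the nominal simulator is tilted, for example through rejection sampling. An *explicit kernel* is a table of probabilities. Table 1 gives the rates, with

$$\bar\beta=\min\{\beta,1\},\qquad \Lambda=\sqrt{\bar\beta H^3}+\bar\beta H^2 .$$

| Output | $\mathcal{SA}$-rectangular | $\mathcal S$-rectangular |
|---|---|---|
| Policy (earlier work) | $\dfrac{H^3+\rho H^4}{\varepsilon^2}$ | $\dfrac{H^3+A\rho H^4}{\varepsilon^2}$ |
| Reweighting | $\dfrac{\rho H^4}{\varepsilon^2}$ | $\dfrac{H^3+A\rho H^4}{\varepsilon^2}$ |
| Explicit kernel | $\dfrac{H^3+S\rho H^4}{\varepsilon^2}+\dfrac S\rho\Big(1+\dfrac\Lambda\varepsilon\Big)$ | $\dfrac{H^3+SA\rho H^4}{\varepsilon^2}+\dfrac S\rho\Big(1+\dfrac\Lambda\varepsilon\Big)$ |

*Table 1: Minimax samples per state–action pair, up to logarithmic factors.*

Our contributions are the following.

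- **An adversary that is easier to learn than the agent.** Under $\mathcal{SA}$-rectangularity, the complexity of learning a reweighting is the second term of (1) alone. For $\rho\ll1/H$, this is smaller than the complexity of learning a policy by the factor $\rho H$. For $\rho\le 1/H$, solving the learned simulator as an ordinary MDP also solves the robust problem, with no further adversarial updates.
- **A separation between the rectangularity structures.** An adversary with a shared budget must estimate how the actions compare before dividing it. We prove that this restores the term $H^3/\varepsilon^2$, even for $A=2$. For policy learning, the two structures have the same rate when $A$ is constant.
- **The cost of an explicit kernel.** We determine the joint dependence on $S,A,H,\rho$ and $\varepsilon$ under both structures. At small $\varepsilon$, uncertainty becomes the dominant cost at $\beta\asymp1/(SH)$, compared with $\beta\asymp1/H$ for policies.

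## 2 RELATED WORK

**Upper Bound: Policies and Values.** Shi et al. (2023) analyze empirical planning for $\mathcal{SA}$-rectangular χ² sets, and Li et al. (2025) treat $\mathcal S$-rectangular divergence sets. Anonymous (2026) obtain (1). From that paper we take the form of the density ratio, the description of a shared budget by allocations, and a comparison of nominal and adversarial variances. We also use the total-variance method of Azar et al. (2013) and the absorbing-state method of Agarwal et al. (2020). As in the sharp non-robust analysis of Zurek & Chen (2026), we apply a Bernstein inequality at the empirical optimal value. These results do not produce an adversary that is feasible for the true model. Neither do results for zero-sum Markov games (Zhang et al., 2020), where both players' strategy sets are known.

**Upper Bound: Worst-Case Kernels.** The closest work in purpose is Wang et al. (2023a). They approximate the worst kernel of a KL set by resampling nominal transitions and train a non-robust algorithm on it. Their convergence theorem concerns an iteration with the exact nominal kernel. Kumar et al. (2023) give closed forms for norm balls, while Wang et al. (2023b) and Li & Lan (2023) optimize the adversary by first-order methods. We know of no earlier minimax bounds for learning a feasible worst-case kernel.

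**Minimax Lower Bound.** Rare outcomes are known to govern the estimation of one-step robust risks (Duchi & Namkoong, 2021). Estimating a distribution on $k$ points in χ² loss has error of order $k/n$ (Kamath et al., 2015). Our constructions combine these effects with self-loop MDPs, through two-point tests and Assouad's method (Yu, 1997). One of them reuses the calibrated Bernoulli row of Anonymous (2026).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations.** For a distribution $P$ and a function $f$, let $Pf$ and $\sigma_P(f)$ be the mean and standard deviation. The norm $\|\cdot\|$ is the supremum norm, and vector inequalities are entrywise. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants. Put $d(Q,P)=\sum_x(Q(x)-P(x))^2/P(x)$, with value $\infty$ unless $Q\ll P$. By Cauchy–Schwarz,

$$|(Q-P)f|\le\sqrt{d(Q,P)}\,\sigma_P(f).\tag{2}$$

For $w\ge0$ with $Pw>0$, let $P\circ w$ be the distribution $x\mapsto P(x)w(x)/Pw$.

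### 3.1 Markov Decision Processes

There are $S$ states, $A$ actions and known rewards $R(s,a)\in[0,1]$. The discount factor is $\gamma\in[3/4,1)$. For a kernel $Q$ and a stationary randomized policy $\pi$, let $V^{\pi,Q}$ be the discounted value. Let $V^Q=\max_\pi V^{\pi,Q}$ be the ordinary optimal value under $Q$.

### 3.2 Distributionally Robust MDPs

Let $P$ be the nominal kernel and let $\rho>0$. Define the set of allocations $\mathcal B\subset\mathbb R_+^A$ and the largest row budget $\beta$ by

$$\mathcal{SA}:\ \ \mathcal B=\{(\rho,\dots,\rho)\},\ \ \beta=\rho;\qquad\quad \mathcal S:\ \ \mathcal B=\Big\{r:\sum_ar_a=A\rho\Big\},\ \ \beta=A\rho .$$

A kernel $Q$ belongs to the uncertainty set $\mathcal P$ if, at each state $s$, some $r\in\mathcal B$ satisfies $d(Q_{s,a},P_{s,a})\le r_a$ for all $a$. Set $V_\pi=\min_{Q\in\mathcal P}V^{\pi,Q}$ and $V^*=\max_\pi V_\pi$.

For a distribution $P'$, write $\Phi_{P',r}(U)=\min\{QU:d(Q,P')\le r\}$. The function $V^*$ is the fixed point of the $\gamma$-contraction (Wiesemann et al., 2013)

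$$\begin{aligned}(\mathcal TU)(s)&=\max_{\pi(\cdot|s)}\min_{r\in\mathcal B}\sum_a\pi(a|s)\{R(s,a)+\gamma\Phi_{P_{s,a},r_a}(U)\}\\&=\min_{r\in\mathcal B}\max_a\{R(s,a)+\gamma\Phi_{P_{s,a},r_a}(U)\}.\end{aligned}\tag{3}$$

The second equality is the minimax theorem. A kernel attaining the minima at $U=V^*$ has ordinary optimal value $V^*$, so $V^*=\min_{Q\in\mathcal P}V^Q$.

**Lemma 1** (Iyengar, 2005; Shi et al., 2023). *For $U\in[0,H]^S$ and $r\ge0$,*
$$\Phi_{P',r}(U)=\max_{\eta\in\mathbb R}\big\{P'(U\wedge\eta)-\sqrt r\,\sigma_{P'}(U\wedge\eta)\big\}.$$

### 3.3 Learning the Worst-Case Kernel

**Definition 1.** A kernel $Q$ is *$\varepsilon$-worst-case* if $Q\in\mathcal P$ and $\|V^Q-V^*\|\le\varepsilon$.

**Generative Model.** The learner receives $N$ independent samples from every row $P_{s,a}$, with empirical distribution $\widehat P_{s,a}$. It outputs either a reweighting $(w_{s,a})$, which defines $Q_{s,a}=P_{s,a}\circ w_{s,a}$, or an explicit kernel $Q$. It *succeeds* if $Q$ is well defined and $\varepsilon$-worst-case.

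KL divergence is at most $d$. The chain rule and Pinsker's inequality therefore give, for all $\pi$ and all $Q\in\mathcal P$,

$$\|V^{\pi,Q}-V^{\pi,P}\|\le\sum_{t\ge0}\gamma^t\sqrt{t\beta/2}\le\sqrt{\beta H^3}.\tag{4}$$

Thus the constant reweighting succeeds without data when $\varepsilon\ge\varepsilon_0:=\min\{H,\sqrt{\beta H^3}\}$.

## 4 ALGORITHMS FOR REWEIGHTINGS AND EXPLICIT KERNELS

Let $N\ge2$, $L=C_0\log(2SAN/\delta)$ and $\tau=\sqrt{L/N}$, where $C_0$ is a large absolute constant. Both algorithms first compute the fixed point $U$ of (3) with $\widehat P$ in place of $P$. They also record a minimizing allocation $(\widehat r_{s,a})_a$ in the second line of (3) at each state. Since our question is statistical, we treat these computations as exact.

Put $w_\eta=(\eta-U)_+$. For a distribution $P'$, a slope $b>0$ and a margin $m>0$, let $\mathrm{Cal}(P',b,m)$ return $w_\eta$ for any $\eta\ge0$ solving

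$$b\,P'w_\eta-\sigma_{P'}(w_\eta)=m.\tag{5}$$

A solution exists because the left side is continuous, vanishes at $\eta=0$ and tends to infinity. For $b=0$, the routine returns $w\equiv1$.

### 4.1 Reweighting

If $\sqrt\beta\,\tau>1/5$, output constant weights. Otherwise output
$$w_{s,a}=\mathrm{Cal}\big(\widehat P_{s,a},\ \sqrt{\widehat r_{s,a}},\ 5H\tau\big).$$

### 4.2 Explicit Kernel

Let $\theta=6\sqrt S\,\tau$ and $\lambda=4\theta^2/\rho$. In each row, delete the next states observed at most $3L$ times and renormalize to obtain $\widetilde P_{s,a}$. Output
$$Q_{s,a}=\widetilde P_{s,a}\circ\mathrm{Cal}\Big(\widetilde P_{s,a},\ \big(\sqrt{(1-\lambda)\widehat r_{s,a}}-\tau\big)_+,\ 6H\theta\Big).$$
The fraction $\lambda$ of the budget is reserved for the error in $\widetilde P$.

## 5 MINIMAX OPTIMALITY

### 5.1 Reweighting

**Theorem 1** (Upper bound under $\mathcal{SA}$-rectangularity). *For every $N\ge2$, with probability at least $1-\delta$, the kernel $Q$ defined in Section 4.1 belongs to $\mathcal P$ and satisfies*
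$$\|V^Q-V^*\|\le C\sqrt{\rho H^4L/N}.\tag{6}$$
*If $\rho H\le1$, then on the same event every stationary policy $\pi$ satisfies*
$$\|V^*-V_\pi\|\le C\Big(\sqrt{\rho H^4L/N}+\|V^Q-V^{\pi,Q}\|\Big).\tag{7}$$

For example, take $\rho=H^{-2}$ and a small constant $\varepsilon$. The adversary can lower the optimal value by an amount of order $\sqrt H$. It can be learned from $\widetilde O(H^2)$ samples per pair, while a policy requires $\Omega(H^3)$.

**Theorem 2** (Upper bound under $\mathcal S$-rectangularity). *For every $N\ge2$, with probability at least $1-\delta$, the kernel $Q$ defined in Section 4.1 belongs to $\mathcal P$ and satisfies*
$$\|V^Q-V^*\|\le C\sqrt{(H^3+\beta H^4)L/N}.\tag{8}$$

### 5.2 Explicit Kernel

**Theorem 3** (Upper bound under either structure). *Suppose $N\ge144SL\max\{1,1/\rho\}$. With probability at least $1-\delta$, the output of Section 4.2 belongs to $\mathcal P$ and satisfies*
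$$\|V^Q-V^*\|\le C\left(\sqrt{\frac{(H^3+S\beta H^4)L}N}+\frac{S\Lambda L}{\rho N}\right).\tag{9}$$

### 5.3 Sample-Complexity Consequences

Let $N^\star$ be the relevant entry in the last two rows of Table 1.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$ for reweightings and $\varepsilon\le H$ for explicit kernels. If $N\ge CLN^\star$, the corresponding algorithm succeeds with probability at least $1-\delta$.*

For explicit kernels, $N^\star\ge S(\rho+1/\rho)$, so the sample condition of Theorem 3 holds automatically.

**Remark 1** (Running the learned simulator). Lemma 5 shows that rejection sampling produces one transition of the reweighted kernel from at most $1+\sqrt\beta/\tau$ nominal draws in expectation. Under $\mathcal{SA}$-rectangularity and $N\asymp LN^\star$, this is $O(1+\rho H^2/\varepsilon)$. On the first instance of Appendix D.2, every $\varepsilon$-worst-case kernel has a density ratio of this order. Draws made while running the simulator are additional to the learning sample, so (7) does not conflict with the lower bound in (1).

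### 5.4 Lower Bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$ and $A\ge2$. Let $0<\varepsilon\le c\varepsilon_0$ for reweightings and $0<\varepsilon\le cH$ for explicit kernels. In each of the four settings, a learner that succeeds with probability at least $3/4$ on every MDP must have*
$$N\ge cN^\star .$$
*Under $\mathcal{SA}$-rectangularity, this also holds for learners that make at most $SAN$ adaptively chosen queries in total.*

## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound Technique.** The row $P\circ w$ is feasible at radius $r$ exactly when $\sqrt r\,Pw-\sigma_P(w)\ge0$. For $w=w_\eta$, its duality gap is at most $\sqrt r$ times this slack. The margin in (5) therefore ensures feasibility at a cost of only $O(\sqrt rH\tau)$ per step. The nominal mean does not enter this cost, because the simulator supplies the nominal probabilities itself.

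The main difficulty is that the weights are built from $U$, whose error can be $e\asymp\tau H^{3/2}$ even for tiny $\rho$. This is much larger than the target in (6). By (2), the resulting loss in one step is $O(\sqrt\rho\,\sigma_P(U-V^*))$. Bounding each standard deviation by $e$ gives total loss $\sqrt\rho He$, and hence the suboptimal rate $\rho H^5/\varepsilon^2$.

We instead bound the total variance of the error $U-V^*$ along the agent's best response. Its drift involves the action gaps of that response, and these gaps are bounded by the adversary's own loss. Solving the resulting inequality gives total loss $\sqrt{\rho H}\,e$. This step is a discrete, controlled analogue of the stability estimates for backward stochastic differential equations (El Karoui et al., 1997).

For explicit kernels, the estimation error in $\widetilde P$ is nearly orthogonal to the intended tilt. A direct triangle inequality would multiply $H^3/\varepsilon^2$ by $S$. Using the near-orthogonality avoids that factor.

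**Lower Bound Design.** Weights that amplify a rare failure enough in one model violate the budget when the failure is sixteen times as likely. This gives $\beta H^4/\varepsilon^2$. An explicit kernel must also reproduce how the failure is distributed over $\Theta(S)$ states, which gives the extra factor $S$. Under a shared budget, the correct weights reveal the difference between two actions to accuracy $\varepsilon$. Finally, errors in an explicit kernel consume budget even in rows that the agent never uses.

## 7 CONCLUSION

We determined the minimax sample complexity of learning the adversary in χ² DR-RL, up to logarithmic factors. The term $\rho H^4/\varepsilon^2$ in the $\mathcal{SA}$-rectangular policy bound is by itself the cost of learning a worst-case simulator. A shared budget adds the cost of ordinary RL, and an explicit model multiplies the uncertainty cost by the number of states. Our $\mathcal S$-rectangular lower bounds assume balanced sampling, and we prove the training guarantee (7) only for $\rho H\le1$.

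## A NOTATIONS AND COMMON ESTIMATES

For a state–action function $g$, let $g^\pi(s)=\sum_a\pi(a|s)g(s,a)$. Let $Q^\pi$ be the induced transition matrix, and put
$$G_{\pi,Q}=(I-\gamma Q^\pi)^{-1},\qquad \sigma^\pi(f)(s)=\sum_a\pi(a|s)\sigma_{P_{s,a}}(f).$$
We omit $(s,a)$ when considering a single row. *Absorption* refers to the fact that $x\le u+v\sqrt x$ implies $x\le2u+v^2$.

The function $w=w_\eta=\eta-U\wedge\eta$ has range of length at most $H$, and $\sigma_{P'}(w)\le\sigma_{P'}(U)$. Let $Z'=P'w>0$ and $\sigma'=\sigma_{P'}(w)$. Since $U=\eta-w$ wherever $w>0$, direct calculation and Lemma 1 give

$$d(P'\circ w,P')=\frac{\sigma'^2}{Z'^2},\qquad (P'\circ w)U=\eta-Z'-\frac{\sigma'^2}{Z'},\qquad \Phi_{P',r}(U)\ge\eta-Z'-\sqrt r\,\sigma'.\tag{10}$$

The next two lemmas are proved in Appendix E.

**Lemma 2** (Concentration). *With probability at least $1-\delta$, every row and every function $f$ of the form $U\wedge\eta$, $w_\eta$ or $H\mathbf 1_{\{x\}}$ satisfy*
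$$|(\widehat P-P)f|\le\tau\sigma_P(f)+H\tau^2,\qquad |\sigma_{\widehat P}(f)-\sigma_P(f)|\le H\tau .$$

All upper-bound arguments take place on this event.

**Lemma 3** (Total variance). *Let $Q\in\mathcal P$, $G=G_{\pi,Q}$, $\|f\|\le B$ and $g\ge0$. If either $f-\gamma Q^\pi f\le g$ or $f-\gamma Q^\pi f\ge-g$, then*
$$\|G\sigma^\pi(f)\|\lesssim\sqrt{HB(B+\|Gg\|)}+\sqrt\beta HB .$$

**Lemma 4** (Propagation). *Let $\alpha_1\ge\tau$ and $\alpha_2\ge\tau^2+\sqrt\beta\tau$. Put*
$$\zeta(s,a)=\alpha_1\sigma_{P_{s,a}}(U)+\alpha_2H,\qquad e=\alpha_1H^{3/2}+(\alpha_1^2+\alpha_1\sqrt\beta+\alpha_2)H^2 .$$
*Suppose $Q\in\mathcal P$ and $Q_{s,a}U\le\Phi_{P_{s,a},\widehat r_{s,a}}(U)+\zeta(s,a)$ for all $s,a$. Then*
$$U(s)-\gamma Q_{s,a}U\ge R(s,a)-2\zeta(s,a)\quad\text{for all }s,a.\tag{11}$$
*Moreover, $\max_\pi\|G_{\pi,Q}\zeta^\pi\|$, $\|U-V^*\|$ and $\|V^Q-V^*\|$ are all $O(e)$.*

*Proof.* Lemmas 1 and 2 give $|\Phi_{\widehat P,r}(U)-\Phi_{P,r}(U)|\le\zeta$ for all $r\le\beta$. The second line of the empirical equation (3) then yields (11).

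Fix $\pi$ and let $x=\|G_{\pi,Q}\zeta^\pi\|$. Lemma 3 with $f=U$, $B=H$ and $g=2\zeta^\pi$ gives
$$x\lesssim\alpha_1H\sqrt{H+x}+(\alpha_1\sqrt\beta+\alpha_2)H^2 .$$
By absorption, $x\lesssim e$. Averaging (11) over $\pi$ and applying $G_{\pi,Q}$ gives $V^{\pi,Q}\le U+Ce$.

Next, let $\widehat\pi$ attain the maximum in the first line of the empirical equation (3). Every $Q'\in\mathcal P$ satisfies
$$U-\gamma Q'^{\widehat\pi}U\le R^{\widehat\pi}+\zeta^{\widehat\pi}\le1+\zeta^{\widehat\pi}.$$
Lemma 3 with $g=1+\zeta^{\widehat\pi}$ and the same absorption give $\|G_{\widehat\pi,Q'}\zeta^{\widehat\pi}\|\lesssim e$. Hence $U\le V^{\widehat\pi,Q'}+Ce$. Combining the two bounds,
$$U-Ce\le V_{\widehat\pi}\le V^*\le V^Q\le U+Ce.\qquad\square$$

## B REWEIGHTING

### B.1 One-Step Calibration

**Lemma 5.** *Let $\sqrt r\,\tau\le1/5$ and $w=\mathrm{Cal}(\widehat P,\sqrt r,5H\tau)$. Then $Pw>0$, and $Q=P\circ w$ satisfies*
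$$d(Q,P)\le r,\qquad QU\le\Phi_{P,r}(U)+9\sqrt rH\tau,\qquad \|w\|/Pw\le1+\sqrt r/\tau .$$

*Proof.* The case $r=0$ is immediate. Otherwise let $b=\sqrt r$. Write $(Z,\sigma)$ and $(\widehat Z,\widehat\sigma)$ for the mean and standard deviation of $w$ under $P$ and $\widehat P$.

We have $\widehat\sigma^2\le\widehat P(w-\min w)^2\le H\widehat Z$. Thus $y=b\widehat\sigma/H$ satisfies, by (5),
$$y^2\le b^2\widehat Z/H=y+5b\tau\le y+1 .$$
It follows that $y<1.7$. Lemma 2 then gives $b\sigma\le H(y+b\tau)\le2H$.

Let $\varphi=bZ-\sigma$. Again by Lemma 2,
$$|\varphi-5H\tau|\le b(\tau\sigma+H\tau^2)+H\tau\le4H\tau .$$
Hence $H\tau\le\varphi\le9H\tau$. In particular, $Z\ge H\tau/b$ and $\sigma/Z\le b$. By (10), $d(Q,P)\le r$ and
$$QU-\Phi_{P,r}(U)\le b\sigma-\sigma^2/Z=(\sigma/Z)\varphi\le9bH\tau .$$
The last claim follows from $\|w\|\le Z+H$. $\square$

### B.2 Proof of Theorem 2

We prove feasibility and (8) under both structures. If $\sqrt\beta\tau>1/5$, then $Q=P$, and (8) follows from $\|V^Q-V^*\|\le H$.

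Otherwise Lemma 5 gives $Q\in\mathcal P$, and Lemma 4 applies with $\alpha_1=\tau$ and $\alpha_2=\tau^2+9\sqrt\beta\tau$. In that lemma,
$$e\lesssim\tau H^{3/2}+\tau^2H^2+\sqrt\beta\tau H^2.\tag{12}$$
If $\tau^2H\le1$, the middle term is at most the first. If $\tau^2H>1$, the trivial bound $H\le\tau H^{3/2}$ suffices. $\square$

### B.3 Proof of Theorem 1

Feasibility was proved above. Put $\kappa=\rho H$ and $e_0=\tau H^{3/2}$, so that the target error in (6) is $\sqrt\kappa\,e_0$. For $\kappa>1$, (6) follows from (8). Assume from now on that $\kappa\le1$.

If $\tau^2H>1/25$, then (4) shows that the values of a policy under any two feasible kernels differ by at most $2\sqrt{\rho H^3}\le10\sqrt\kappa\,e_0$. This proves (6) and (7).

We may therefore assume $\tau^2H\le1/25$. Then $\sqrt\rho\,\tau\le1/5$, so Lemma 5 applies, and (12) gives $e\lesssim e_0$.

**Step 1: action gaps and adversarial loss.** Let $Q^*_{s,a}$ attain $\Phi_{P_{s,a},\rho}(V^*)$ in every row. Define
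$$g(s,a)=V^*(s)-R(s,a)-\gamma Q^*_{s,a}V^*,\qquad \ell(s,a)=\gamma(Q_{s,a}-Q^*_{s,a})V^* .$$
Both are nonnegative under $\mathcal{SA}$-rectangularity. Fix $\pi$, and write
$$G=G_{\pi,Q},\qquad x=\|G\ell^\pi\|,\qquad \varepsilon_\pi=\|V^Q-V^{\pi,Q}\|.$$
The Bellman equation for $V^{\pi,Q}$ gives
$$V^{\pi,Q}-V^*=G(\ell^\pi-g^\pi).\tag{13}$$
The left side is at least $-\varepsilon_\pi$, because $V^Q\ge V^*$. Therefore
$$\|Gg^\pi\|\le x+\varepsilon_\pi.\tag{14}$$

**Step 2: total variance of the estimation error.** Let $W=U-V^*$. Lemma 4 gives $\|W\|\lesssim e_0$. Since $Q^*_{s,a}$ is feasible, Lemma 5 gives $(Q_{s,a}-Q^*_{s,a})U\le9\sqrt\rho H\tau$. Applying (2) to both rows, we obtain
$$\ell(s,a)\le9\sqrt\rho H\tau+2\sqrt\rho\,\sigma_{P_{s,a}}(W).\tag{15}$$

Subtract the identity $V^*(s)-\gamma Q_{s,a}V^*=(R+g-\ell)(s,a)$ from (11). As $\ell\ge0$, this gives
$$W-\gamma Q^\pi W\ge-(2\zeta^\pi+g^\pi).$$
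Lemma 3, Lemma 4 and (14) now imply
$$\|G\sigma^\pi(W)\|\lesssim\sqrt{He_0(e_0+x+\varepsilon_\pi)}+\sqrt\rho He_0 .$$
Substitution into (15) yields
$$x\lesssim\sqrt\kappa\,e_0+\sqrt{\kappa e_0(e_0+x+\varepsilon_\pi)}+\kappa e_0 .$$
By absorption and $\kappa\le1$,
$$x\lesssim\sqrt\kappa\,e_0+\varepsilon_\pi.\tag{16}$$
Choose $\pi$ optimal for $Q$. Then $\varepsilon_\pi=0$, and (13) proves (6).

**Step 3: robustness of a near-optimal response.** Let $\pi$ be arbitrary, $Q'\in\mathcal P$ and $G'=G_{\pi,Q'}$. Since $Q'_{s,a}V^*\ge Q^*_{s,a}V^*$, the analogue of (13) gives $V^*-V^{\pi,Q'}\le G'g^\pi$.

Put $f=Gg^\pi$ and $B=\|f\|$. By (2),
$$f-\gamma Q'^\pi f=g^\pi+\gamma(Q^\pi-Q'^\pi)f\ge g^\pi-2\sqrt\rho\,\sigma^\pi(f).$$
Let $y=2\sqrt\rho\,\|G'\sigma^\pi(f)\|$. Applying $G'$ to this inequality gives $\|G'g^\pi\|\le B+y$. Dropping $g^\pi\ge0$ and applying Lemma 3 gives
$$y\lesssim\sqrt{\kappa B(B+y)}+\kappa B .$$
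Thus $y\lesssim B$, and $V^*-V^{\pi,Q'}\le CB$ for every $Q'\in\mathcal P$. Equations (14) and (16) complete the proof of (7). $\square$

## C EXPLICIT KERNEL

We prove Theorem 3. Its assumption gives $\theta\le1/2$, $\lambda\le1$ and $\tau\le\theta\le\sqrt\beta$. Fix a row.

**Step 1: the trimmed estimate.** Lemma 2 gives $|\widehat P(x)-P(x)|\le\tau\sqrt{P(x)}+\tau^2$. A retained state has $\widehat P(x)>3\tau^2$. Hence it has $P(x)\ge\tau^2$ and $(\widehat P(x)-P(x))^2/P(x)\le4\tau^2$. A deleted state has $P(x)\le\tau\sqrt{P(x)}+4\tau^2$, and so $P(x)\le7\tau^2$.

The trimmed vector $\bar P$, before normalization, therefore satisfies $\sum_x(\bar P(x)-P(x))^2/P(x)\le7S\tau^2$. Its mass $M$ is at least $1-3S\tau^2\ge1/2$. Consequently,
$$d(\widetilde P,P)=\sigma_P^2(\bar P/P)/M^2\le\theta^2 .$$

For $w=w_\eta$, write $(Z,\sigma)$ and $(\widetilde Z,\widetilde\sigma)$ for its mean and standard deviation under $P$ and $\widetilde P$. Trimming changes the empirical mean by at most $3SH\tau^2$. Also, $\sigma_P(w)=\min_z\|\sqrt P(w-z)\|_2$, with $z$ ranging over $[\min w,\max w]$, and $\|\sqrt{\widetilde P}-\sqrt P\|_2^2\le d(\widetilde P,P)$. These facts give
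$$|\widetilde Z-Z|\le\tau\sigma+H\theta^2,\qquad|\widetilde\sigma-\sigma|\le H\theta.\tag{17}$$

**Step 2: feasibility.** Let $r_0=(1-\lambda)\widehat r$ and $b=(\sqrt{r_0}-\tau)_+$. We claim that
$$d(Q,P)\le r_0+4\theta^2=(1-\lambda)\widehat r+\lambda\rho.\tag{18}$$
Across actions, the right sides form an element of $\mathcal B$, so the claim implies $Q\in\mathcal P$.

If $b=0$, then $Q=\widetilde P$ and (18) holds. Otherwise $\widetilde Z>0$ by (5). Write $\widetilde P=(1+h)P$, where $Ph=0$ and $Ph^2\le\theta^2$. From
$$(1+h)w=w+\widetilde Zh+h(w-\widetilde Z),\qquad |w-\widetilde Z|\le H,$$
we obtain
$$\widetilde Z\sqrt{d(Q,P)}=\sigma_P((1+h)w)\le\sigma_P(w+\widetilde Zh)+H\theta .$$
The covariance of $w$ and $h$ under $P$ is $\widetilde Z-Z$. By (17),
$$\sigma_P^2(w+\widetilde Zh)\le\sigma^2+2\widetilde Z(\tau\sigma+H\theta^2)+\widetilde Z^2\theta^2\le(\sigma+\tau\widetilde Z)^2+H^2\theta^2+2\theta^2\widetilde Z^2 .$$

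Put $u=H\theta/\widetilde Z$ and $y=\widetilde\sigma/\widetilde Z+\tau$. The last two displays and (17) give
$$\sqrt{d(Q,P)}\le\sqrt{y^2+2\theta^2}+3u .$$
Squaring and using $6\sqrt2\,u\theta\le9u^2+2\theta^2$, we find
$$d(Q,P)\le y^2+6uy+18u^2+4\theta^2\le(y+6u)^2+4\theta^2 .$$
Equation (5) says that $y+6u=b+\tau=\sqrt{r_0}$. This proves (18).

**Step 3: one-step loss.** If $b>0$, then (5) gives $\widetilde\sigma^2/\widetilde Z\ge b\widetilde\sigma-6bH\theta$. By (10) and (17),
$$\begin{aligned}QU&\le\eta-Z-b\sigma+\tau\sigma+H\theta^2+7bH\theta\\&\le\Phi_{P,r_0}(U)+2\tau\sigma_P(U)+H\theta^2+7\sqrt\beta H\theta.\end{aligned}\tag{19}$$
If $b=0$, the final bound follows from (17) with $\eta=H$, since (2) gives $PU-\Phi_{P,r_0}(U)\le\tau\sigma_P(U)$.

Mixing a minimizer at radius $\widehat r$ with $P$, using weight $\lambda$ on $P$, produces a row that is feasible at radius $r_0$. Hence
$$\Phi_{P,r_0}(U)-\Phi_{P,\widehat r}(U)\le\lambda\big(PU-\Phi_{P,\widehat r}(U)\big)\le\lambda\min\{\sqrt\beta\,\sigma_P(U),H\}.\tag{20}$$

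**Step 4: propagation.** By (19) and (20), Lemma 4 applies with
$$(\alpha_1,\alpha_2)=\begin{cases}(2\tau+\lambda\sqrt\beta,\ \ \theta^2+7\sqrt\beta\theta),&\beta\le1,\\ (2\tau,\ \ \theta^2+7\sqrt\beta\theta+\lambda),&\beta>1.\end{cases}$$
In both cases $\alpha_1\le3\sqrt\beta$, and therefore
$$e\lesssim\tau H^{3/2}+\sqrt\beta\,\theta H^2+\lambda\Lambda .$$
Substituting the definitions of $\tau,\theta$ and $\lambda$ gives (9). $\square$

## D LOWER BOUND

Fix a learner that succeeds with probability at least $3/4$ on every MDP. Put
$$k=\lfloor S/4\rfloor,\qquad \xi=32\varepsilon/H^2,\qquad c_1=10^{-3}.$$
Choose the constant in Theorem 4 so that $32c\le c_1^{3/2}$. Then $\xi\le c_1^{3/2}/H$ throughout.

### D.1 Construction and Testing Tools

Designate $2k$ states as *sinks*, which are absorbing and have reward zero. A *live row* $(s,a)$ has reward one and nominal law $(1-p)\delta_s+p\mu$, where $\mu$ is a distribution on the sinks.

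Under $\mathcal{SA}$-rectangularity, all rows at non-sink states are live. There are at least $SA/2$ of them. Under $\mathcal S$-rectangularity, one row is live, and all other rows at non-sink states have reward zero and lead deterministically to a sink. In either case, each live row has budget $\beta$. The average number of queries per live row is at most $2N$.

Repeating a live action whose exit probability is $q$ has value $F(q)=H/(1+\gamma Hq)$. For $0\le q\le q'\le3/H$,
$$F(q)-F(q')=\frac{\gamma H^2(q'-q)}{(1+\gamma Hq)(1+\gamma Hq')}\ge\frac{H^2(q'-q)}{32}.\tag{21}$$

Let $D=\sqrt{\beta p(1-p)}$. Expanding the divergence shows that a row $(1-q)\delta_s+q\nu$ is feasible exactly when
$$(q-p)^2+q^2(1-p)\,d(\nu,\mu)\le D^2.\tag{22}$$
Suppose all live rows have the same $p$ and $p+D\le3/H$. Then $V^*(s)\le F(p+D)$, whereas $V^Q(s)\ge F(q)$ for each live action at $s$. By (21) and (22), a successful output satisfies, in every live row,
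$$q\ge p+D-\xi,\qquad |q-p|\le D,\qquad q^2(1-p)\,d(\nu,\mu)\le2D\min\{D,\xi\}.\tag{23}$$

The following lemmas allow adaptive queries. They are proved in Appendix E.

**Lemma 6** (Two points). *Suppose two nominal kernels differ in one row, whose KL divergence from the first to the second is at most $K$. If no output succeeds for both, then under the first kernel that row receives at least $1/(2K)$ queries in expectation.*

We apply Lemma 6 to a live row with the fewest expected queries, which gives $N\ge1/(4K)$.

**Lemma 7** (Many sinks). *Let $\alpha\in(0,1/2]$. Suppose each row $i$ in a set $\mathcal I$ sends mass $p$ to the sinks, with conditional law*
$$\mu_i(2j-1)=\frac{1+\alpha\omega_{ij}}{2k},\qquad\mu_i(2j)=\frac{1-\alpha\omega_{ij}}{2k},\qquad\omega_{ij}\in\{-1,1\},$$
*and the rest of the model does not depend on $\omega$. Let $\nu_i$ be the conditional law on the sinks of the explicit output row. Suppose that, for every $\omega$, success implies*
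$$|\mathcal I|^{-1}\sum_i d(\nu_i,\mu_i)<\alpha^2/10 .$$
*If these rows receive at most $n|\mathcal I|$ queries in total, then $n\ge k/(200p\alpha^2)$.*

### D.2 Rare Exits

Assume in this subsection that
$$\xi\le c_1\min\{1/H,\sqrt{\beta/H}\}.\tag{24}$$

**Reweightings.** Choose $p\le1/2$ with $D=2\xi$, and let $\mu$ be a point mass. Then $p\le8\xi^2/\beta$ and $p+D\le\min\{1/100,3/H\}$.

Consider a successful output. In a live row, let $z$ be the ratio of the sink's weight to the self-loop's weight. By (23), $p+D/2\le q\le1/100$. Hence $1<z<\infty$ and $pz\le q/(1-q)\le1/99$.

At nominal exit probability $t$, these weights produce the divergence
$$\chi(t)=\frac{t(1-t)(z-1)^2}{(1+t(z-1))^2}.$$
We have $\chi(p)\ge\beta/4$ and
$$\frac{\chi(16p)}{\chi(p)}\ge\frac{16(1-16p)}{(1+16/99)^2}>4 .$$
The output is therefore infeasible if the nominal exit probability of this row is changed to $16p$. The KL divergence between the two rows is at most $(15p)^2/[16p(1-16p)]\le17p$. Lemma 6 gives
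$$N\gtrsim1/p\gtrsim\beta H^4/\varepsilon^2.\tag{25}$$
Also, $q/p\ge1+\xi/p\ge1+\beta/(8\xi)$, as claimed in Remark 1.

**Explicit kernels.** Choose $p\le1/2$ with $D=128\xi$. Then $p\le2D^2/\beta\le1/4$ and $p+D\le3/H$. By (23), success implies
$$d(\nu,\mu)\le\frac{256}{127^2\cdot(3/4)}<\frac1{40}$$
in every live row. Lemma 7 with $\alpha=1/2$ gives
$$N\gtrsim k/p\gtrsim S\beta H^4/\varepsilon^2.\tag{26}$$

### D.3 Small Budgets

Assume in this subsection that $\beta H\le c_1$, and take $p=1/H$. Then $\sqrt{3\beta/(4H)}\le D\le\sqrt{\beta/H}\le p/31$.

**Explicit kernels.** Change one live row's exit probability to $p-2\xi$. Feasibility then requires $q\le p+D-2\xi$, which is incompatible with (23). The two rows have KL divergence $O(H\xi^2)$, so Lemma 6 gives
$$N\gtrsim H^3/\varepsilon^2.\tag{27}$$

Next, (23) implies $q\ge30p/31$, and hence $d(\nu,\mu)<3H^2D\min\{D,\xi\}$. Apply Lemma 7 with
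$$\alpha^2=30H^2D\min\{D,\xi\}\le30\beta H\le1/4 .$$
Since $\Lambda\asymp\sqrt{\beta H^3}$ in this regime, we obtain
$$N\gtrsim\frac k{HD\min\{D,\xi\}}\gtrsim\frac S\beta\Big(1+\frac\Lambda\varepsilon\Big).\tag{28}$$

**Reweightings with a shared budget.** Assume also (24). Make two actions at one state live, both exiting to the same sink with probability $p$. Put $D_2=D/\sqrt2$ and $h=9\xi$. Then $h\le D_2/2$ and $D_2\le p/20$.

Raising both exit probabilities to $p+D_2$ is feasible. By (21), a successful output therefore has $q_1,q_2\ge p+D_2-\xi$. Feasibility gives $(q_1-p)+(q_2-p)\le2D_2$. It follows that
$$p<q_1\le p+D_2+\xi.\tag{29}$$

Now lower the first row's nominal exit probability to $p'=p-h$. In this second model, the kernel with both exit probabilities equal to $p+D_2-3h/4$ is feasible. Indeed, $p(1-p)/[p'(1-p')]\le1+2h/p\le1+h/(10D_2)$, and
$$\Big(1+\frac h{10D_2}\Big)\Big(D_2+\frac h4\Big)^2+\Big(D_2-\frac{3h}4\Big)^2\le2D_2^2-D_2h+\frac58h^2+\frac15D_2h\le2D_2^2 .$$
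Success in the second model thus requires the first row's exit probability to satisfy
$$q_1'\ge p+D_2-3h/4-\xi=p+D_2-31\xi/4.\tag{30}$$

Take weights that succeed in the first model. By (29), the first row has weight ratio $z>1$, and $p<q_1\le1/2$. Applying the same weights in the second model gives
$$q_1-q_1'=\frac{zh}{(1+(z-1)p)(1+(z-1)p')}\ge h\,\frac{q_1(1-q_1)}{p(1-p)}\ge h .$$
Hence $q_1'\le p+D_2-8\xi$, which violates (30). The changed row has KL divergence $O(H\xi^2)$. Lemma 6 gives
$$N\gtrsim H^3/\varepsilon^2.\tag{31}$$

### D.4 Budget Lost on Unused Actions

Consider explicit kernels under $\mathcal S$-rectangularity, with $\rho\le1/100$. Let $s_0$ be a non-sink state with reward zero, and let $s_1$ be an absorbing non-sink state with reward one. All remaining states are absorbing with reward zero.

As in Anonymous (2026), choose $t\in(1/H,1)$ with $t-\sqrt{\beta t(1-t)}=1/H$. Such a $t$ exists by continuity. The first action at $s_0$ moves to $s_1$ with probability $t$ and otherwise stays. The other $A-1$ actions move to the sinks with the laws $\mu_i$ of Lemma 7, taking $p=1$. Then $V^*(s_0)=H-F(1/H)$.

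Put $x=t-1/H$. If $t\ge1/2$, then $x\ge1/4$. Otherwise $x^2\ge\beta(x+1/H)/2$. In both cases,
$$x\gtrsim\sqrt{\bar\beta/H}+\bar\beta=\Lambda/H^2 .$$

Suppose a feasible output spends $\sum_id(\nu_i,\mu_i)=u\beta$ on the other actions. Then $u\le1$, and the first action reaches $s_1$ with probability
$$q\ge t-\sqrt{1-u}\,x\ge1/H+ux/2 .$$
By (21) and strict monotonicity of $F$, success requires $q\le1/H+\xi$. It therefore implies
$$\frac1{A-1}\sum_id(\nu_i,\mu_i)\le2\rho\min\{1,2\xi/x\}.$$
Lemma 7 with $\alpha^2=25\rho\min\{1,2\xi/x\}\le1/4$ gives
$$N\gtrsim\frac S\rho\Big(1+\frac\Lambda\varepsilon\Big).\tag{32}$$

### D.5 Proof of Theorem 4

**Reweightings.** The assumption $\varepsilon\le c\varepsilon_0$ implies (24), so (25) holds. This settles the $\mathcal{SA}$-rectangular case. Under $\mathcal S$-rectangularity, the term $H^3/\varepsilon^2$ follows from (25) when $\beta H>c_1$, and from (31) otherwise.

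**Explicit kernels.** We first show, under both structures, that
$$N\gtrsim\frac{H^3+S\beta H^4}{\varepsilon^2}+\frac S\beta\Big(1+\frac\Lambda\varepsilon\Big).\tag{33}$$

If $\beta H>c_1$, then $\xi\le c_1^{3/2}/H$ implies (24), so (26) holds. Here $\Lambda\lesssim\beta H^2$, and
$$\frac1\beta\Big(1+\frac\Lambda\varepsilon\Big)\lesssim\frac{H^2}\varepsilon\le\frac{H^3}{\varepsilon^2}\lesssim\frac{\beta H^4}{\varepsilon^2}.$$
Thus (26) implies (33).

If $\beta H\le c_1$, then (27) and (28) hold. When (24) holds, (26) supplies the remaining term. When (24) fails, $\beta H^4/\varepsilon^2\lesssim H\le1/\beta$, so (28) supplies it. This proves (33), which is the claim for $\beta=\rho$.

Under $\mathcal S$-rectangularity with $\rho\le1/100$, combine (33) with (32). For $\rho>1/100$, the bound $\Lambda\le2H^2$ gives
$$\frac S\rho\Big(1+\frac\Lambda\varepsilon\Big)\lesssim \frac{SH^2}{\varepsilon}\lesssim \frac{S\beta H^4}{\varepsilon^2},$$
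and (33) suffices. $\square$

## E PROOF OF LEMMAS

*Proof of Lemma 2.* Fix $f\in[0,H]^S$ independent of a row's samples, and let $l\ge1$. Bernstein's inequality and Maurer & Pontil (2009, Theorem 10) give, with probability at least $1-4e^{-l}$,
$$|(\widehat P-P)f|\le\sigma_P(f)\sqrt{\frac{2l}N}+\frac{2Hl}{3N},\qquad\left|\sqrt{\frac N{N-1}}\,\sigma_{\widehat P}(f)-\sigma_P(f)\right|\le H\sqrt{\frac{2l}{N-1}}.$$
Removing the factor $\sqrt{N/(N-1)}$ costs at most $H/N$.

For a state $s$ and $u\in[0,H]$, replace the $s$-coordinate of the empirical Bellman operator by the constant $u$. The resulting contraction has a fixed point $U^{s,u}\in[0,H]^S$ that is independent of all samples at $s$. It satisfies $\|U^{s,u}-U^{s,u'}\|\le|u-u'|$ and $U^{s,U(s)}=U$.

In each row at $s$, apply the two inequalities to the $S$ scaled indicators and to all $U^{s,u}\wedge\eta$ with $u,\eta\in\{0,H/N,\dots,H\}$. A union bound permits
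$$l=\log\big(4SA((N+1)^2+S)/\delta\big).$$
Every $U\wedge\eta$ is constant or lies within $2H/N$ of one of these functions. This approximation changes each mean and standard deviation by at most $2H/N$. The claimed bounds follow for large enough $C_0$. They extend to $w_\eta=\eta-U\wedge\eta$ by a shift and a change of sign. $\square$

*Proof of Lemma 3.* Let $M=Q^\pi$ and $J=f-\gamma Mf$, so that $GJ=f$. The two alternative hypotheses give $|J|\le2g-J$ and $|J|\le2g+J$, respectively. In either case, $\|G|J|\|\le B+2\|Gg\|$.

The one-step variance $v=Mf^2-(Mf)^2$ satisfies
$$\gamma v\le\gamma Mf^2-(\gamma Mf)^2=-(I-\gamma M)f^2+J\,(f+\gamma Mf).$$
Applying $G$ gives $\gamma\|Gv\|\le2B(B+2\|Gg\|)$.

To pass to nominal variances, we follow Anonymous (2026). In one row, the density ratio $z=Q/P$ satisfies $1\le2z+(z-1)^2$. Multiply by $(f-Qf)^2\le4B^2$ and take the $P$-expectation to get
$$\sigma_P^2(f)\le2\sigma_Q^2(f)+4\beta B^2 .$$
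Jensen's inequality and the law of total variance give $\sigma^\pi(f)\le\sqrt{2v}+2\sqrt\beta B$. Finally, $G\sqrt v\le\sqrt{H\,Gv}$, because $G$ is nonnegative with row sums $H$. $\square$

*Proof of Lemma 6.* The set of outputs that succeed for the first kernel has probability at least $3/4$ under the first and at most $1/4$ under the second. By Pinsker's inequality, the two transcript laws have KL divergence at least $1/2$. By the chain rule, that divergence is at most $K$ times the expected number of queries to the changed row. $\square$

*Proof of Lemma 7.* Suppose $n<k/(200p\alpha^2)$, and draw $\omega$ uniformly. Flipping $\omega_{ij}$ changes only row $i$, with KL divergence
$$\frac{p\alpha}k\log\frac{1+\alpha}{1-\alpha}\le\frac{4p\alpha^2}k .$$
By the chain rule, the KL divergence between the corresponding transcripts, averaged over $\omega,i,j$, is at most $4np\alpha^2/k\le1/50$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/10$. Every estimator of $\omega$ therefore gets an expected fraction at least $9/20$ of the signs wrong.

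Estimate $\omega_{ij}$ by the sign of $\nu_i(2j-1)-\nu_i(2j)$, making an arbitrary choice if there is a tie or $\nu_i$ is undefined. By Cauchy–Schwarz, each wrong sign contributes at least $\alpha^2/k$ to $d(\nu_i,\mu_i)$. On success, the fraction of wrong signs is thus below $1/10$. Its expectation is at most $1/10+1/4<9/20$, a contradiction. $\square$
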